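# What Preferences Cost in Counts: Sample Complexity of Consider–Then–Choose Mixtures with Polynomial Gates and Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider–then–choose mixtures explain event counts by latent classes, each with a sparse gate and a utility. We ask how many events are needed to recover that explanation. In our setting, options fill a cube of fixed dimension, utilities are linear and bounded, and the $H$ classes share a known entmax exponent. We assume no separation, no minimum class size, and no relation between gates and utilities.

Take *threshold gates*, which are commonly oriented affine gates that cut the cube, under sparsemax, 1.5-entmax or hard screening. For small error $\varepsilon$ and $H$ above a constant, the minimax sample size is
$$(H/\varepsilon)^{\Theta(\min\{H,m\})}.$$
Here $m=\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for the population shares of the gates, $m=\log(1/\varepsilon)$ for demand under full consideration, and $m=1/\varepsilon$ for the joint distribution of gates and tastes. The formula holds for every other entmax exponent $\alpha>1$ once $H\ge m^8$. A linear-programming estimator needs $(H/\varepsilon)^{O(m)}$ events and time. For the three named screening rules, the sample upper bounds extend to polynomial gates satisfying a regularity condition, including ellipsoids.

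## 1 INTRODUCTION

Yang, Kuang and Li (2026) propose reading spatio-temporal counts as the result of individual decisions. In their GLANCE model, each latent class discards most options through an entmax gate and chooses among the rest by utility. The fitted gates, utilities and class weights are then interpreted as facts about the population.

Their theorems address approximation and prediction of the event distribution. The interpretation needs more: two populations that produce nearly the same counts must be nearly the same population. This is in doubt because attention and taste enter the same product. A location may have few events because people dislike it or because few people consider it. Class labels are unobserved, and the menu never changes.

We resolve this question, up to constants in the exponent, for threshold gates and bounded linear utilities on a cube of fixed dimension, with a common known exponent $\alpha$. Write $p=1/(\alpha-1)$. There are three contributions.

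*(i) Recovery.* At any fixed accuracy, polynomially many events in $H$ determine the joint distribution of gates and tastes, without separation. The running time is polynomial in $H$ as well. For integer $p$, the sample bound also holds for regular polynomial gates.

*(ii) A barrier.* No sample bound is polynomial in both $H$ and $1/\varepsilon$, even for the population shares of the gates. The cause is an exact identity that exchanges heterogeneity in taste for heterogeneity in attention.

*(iii) A tight hierarchy.* Gate shares, counterfactual demand and the whole population have three different costs. The first two are quasi-polynomial. The upper and lower bounds match for integer $p$ when $H$ exceeds a constant, and for all $p$ when $H$ exceeds an explicit function of $\varepsilon$.

## 2 RELATED WORK

**Choice Models.** Latent choice sets go back to Manski (1977). Abaluck and Adams-Prassl (2021) and Barseghyan et al. (2021) obtain point or partial identification using variation in observed characteristics. Dardanoni et al. (2020) and Kops et al. (2026) are closer to our question: they infer behavioral types from aggregate choices on one menu. We study minimax sample size when both the consideration rules and the tastes are unknown.

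**Mixture Models.** For smooth, strongly identifiable one-parameter families, recovering a mixture with a fixed number $H$ of components takes order $\varepsilon^{-(4H-2)}$ observations (Heinrich and Kahn, 2018). Related Gaussian results appear in Moitra and Valiant (2010) and Wu and Yang (2020). Ho and Nguyen (2016) show that a differential equation satisfied by the components slows estimation. Our components satisfy such an equation, but they are not smooth.

Bing et al. (2026) estimate features of softmax mixtures. Nguyen et al. (2026) study sparse routing, where the gate selects experts from an observed input. Kontonis et al. (2019) and Lee et al. (2024) estimate a single distribution under unknown truncation. Our hard-screening case is a mixture in which each component has its own unknown truncation.

**Position of This Work.** We know of no published minimax bounds for mixtures in which the gates and the utilities both vary freely. Several of our tools are borrowed:

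- Random projections that preserve separation appear in Moitra and Valiant (2010).
- Rolnick and Kording (2020) read parameters from the boundaries between smooth regions.
- Moment matching through best polynomial approximation follows Lepski et al. (1999).

The new steps are the extraction of taste information across unseparated boundaries and a matching construction that hides this information.

## 3 BACKGROUND

### 3.1 Sparse Gates

Given scores $z(x)$, the $\alpha$-entmax gate is $((\alpha-1)z(x)-\tau)_+^p$, where $p=1/(\alpha-1)$ and $\tau$ normalizes (Peters et al., 2019). Martins et al. (2022) treat continuous option spaces. We write the gate as $q(x)_+^p$, so the consideration set is $\{q>0\}$.

Sparsemax has $p=1$ and 1.5-entmax has $p=2$. We also allow hard screening, $p=0$, with $t_+^0=\mathbf 1\{t>0\}$.

### 3.2 Choice Within the Consideration Set

In GLANCE, a class with taste vector $\beta$ chooses the option with embedding $x$ with probability proportional to $q(x)_+^pe^{\beta\cdot x}$. Its score has the form $z(x)=\sum_{x'}\sigma(x^\top Wx')$. This score is a polynomial when $\sigma$ is a polynomial. It is affine when $\sigma$ is the identity, or when $\sigma$ is a ReLU and all interactions are nonnegative.

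## 4 THE RECOVERY PROBLEM

### 4.1 Populations and Events

Options lie in $X=[-1,1]^d$ and tastes lie in $B=[-1,1]^d$. Gates lie in a known compact set $\mathcal Q$ of polynomials of degree at most $D$, with a fixed norm $\|\cdot\|$ on coefficients.

A *population* is a probability measure $G=\sum_{h\le H}\pi_h\delta_{(q_h,\beta_h)}$ on $\mathcal Q\times B$. We observe $n$ independent events with density
$$P_G(x)=\int\frac{q(x)_+^p\,e^{\beta\cdot x}}{Z(q,\beta)}\,dG(q,\beta),\qquad Z(q,\beta)=\int_Xq(x)_+^p\,e^{\beta\cdot x}\,dx .$$

### 4.2 Gate Families

The family of **threshold gates** consists of
$$q(x)=x_1-\tau-w\cdot(x_2,\dots,x_d),\qquad |\tau|+\|w\|_1\le\tfrac12 .$$
Each class screens on the first attribute, with its own cutoff and its own trade-offs against the others.

More generally, $\mathcal Q$ is **regular** if it satisfies two conditions.

- **(R1)** Each $q\in\mathcal Q$ has a zero in the interior of $X$ at which $\nabla q\ne0$.
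- **(R2)** There are $C>0$ and $\kappa\in(0,1]$ such that, for all $q,q'\in\mathcal Q$ and $\lambda>0$,
$$\mathcal H^{d-1}\{y\in X:\ q(y)=0,\ |q'(y)|<\lambda\|q-q'\|\}\le C\lambda^\kappa .$$

Here $\mathcal H^{d-1}$ is surface measure. The conditions say that boundaries are visible and that different boundaries do not run along each other. They hold for threshold gates and, when $d\ge2$, for compact families of ellipsoids inside $X$ (Appendix A.4). Some condition of this kind is necessary, since $\mathbf 1\{x_1>\tau\}+\mathbf 1\{x_1<\tau\}$ reveals nothing about $\tau$.

### 4.3 Three Targets

If every class considered every option, events would have density
$$P_G^{\rm full}(x)=\int \frac{e^{\beta\cdot x}}{\int_Xe^{\beta\cdot y}dy}\,dG(q,\beta).$$
We study the following targets, where $W_1$ is the Wasserstein distance.

| $i$ | Target | Loss | $m_i=m_i(\varepsilon)$ |
|---|---|---|---|
| 1 | Gate shares: the marginal of $G$ on $\mathcal Q$ | $W_1$ | $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
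| 2 | Full-consideration demand $P_G^{\rm full}$ | total variation | $\log(1/\varepsilon)$ |
| 3 | The whole population $G$ | $W_1$ | $1/\varepsilon$ |

Let $n_i(H,\varepsilon)$ be the least $n$ for which some estimator has loss at most $\varepsilon$ with probability at least $2/3$, for every population with at most $H$ classes.

## 5 THEORETICAL ANALYSIS

We ask how many events suffice and how many are necessary, in two settings:

- **(I)** $p$ is a nonnegative integer and $\mathcal Q$ is regular.
- **(II)** $p\ge0$ is arbitrary and $\mathcal Q$ is the family of threshold gates.

The positive constants $C,c,\varepsilon_0,H_0$ depend only on $d$, $p$ and $\mathcal Q$.

### 5.1 Upper Bound

**Theorem 1 (Recovery).** *Assume (I) or (II). For $H\ge1$, $\varepsilon\le\varepsilon_0$ and $i=1,2,3$,*
$$n_i(H,\varepsilon)\le(H/\varepsilon)^{Cm_i}.$$
*Under (II), this bound is attained in time $(H/\varepsilon)^{Cm_i}$. Under (I), the sample bound also holds with $\min\{H,m_i\}$ in place of $m_i$.*

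In particular, $P_G$ identifies every finite population in these settings.

The proof (Appendix A.2) uses the small cells left between the class boundaries. The density is analytic on each cell, and measuring $m$ derivatives there costs $(H/\varepsilon)^{O(m)}$ events. The jumps in these derivatives assign taste information to gates. The three targets differ in how many derivatives they need.

### 5.2 Lower Bound

**Theorem 2 (Attention Can Hide Taste).** *Take threshold gates, $p\ge0$, $\varepsilon\le\varepsilon_0$ and $i\in\{1,2,3\}$.*

*(a) If $H\ge m_i^8$, then $n_i(H,\varepsilon)\ge(H/\varepsilon)^{cm_i}$.*

*(b) If $p$ is an integer and $H\ge H_0$, then $n_i(H,\varepsilon)\ge(H/\varepsilon)^{c\min\{H,m_i\}}$.*

The proof (Appendix A.3) moves a signed taste profile from one threshold to another. A continuum of intermediate classes cancels the effect on the counts exactly. If the profile has $k$ vanishing moments, finitely many classes reproduce that continuum to order $k$.

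**Summary.** For threshold gates, integer $p$, $H\ge H_0$ and $\varepsilon\le\varepsilon_0$,
$$\log n_i(H,\varepsilon)\asymp\min\{H,m_i\}\,\log(H/\varepsilon).$$
The same holds for every $p\ge0$ when $H\ge m_i^8$. For comparison, the event density $P_G$ can be estimated from $\varepsilon^{-O(1)}$ events whatever the value of $H$ (Appendix A.2, Step 6).

## 6 CONCLUSION

For the gate families studied here, counts determine preferences. For threshold gates, however, the number of classes affects prediction and interpretation very differently. The cost of prediction is bounded independently of $H$. The worst-case cost of interpretation grows as a power of $H$, and that power increases with the required accuracy.

## A Proofs for Theoretical Results

### A.1 Preliminaries

Constants may change from line to line. A *test function* is a 1-Lipschitz map $\varphi:\mathcal Q\to\mathbb C$ with $|\varphi|\le1$. We use the following classical facts. See DeVore and Lorentz (1993) for the one-variable approximation theory.

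- **(F1) Remez inequality** (Brudnyi and Ganzburg, 1973). A nonzero polynomial $P$ of degree at most $D$ satisfies $\operatorname{vol}\{x\in X:|P(x)|\le s\sup_X|P|\}\le Cs^{1/D}$.
- **(F2) Markov and Nikolskii inequalities.** If $T$ has degree at most $k$ and $J$ is a cube of side $r$, then $\sup_J|\partial^\gamma T|\le(Ck^2/r)^{|\gamma|+d}\int_J|T|$.
- **(F3)** (Mahler, 1962). For polynomials of bounded degree, the geometric mean of $|P|$ on the unit torus is at least a constant times the largest coefficient modulus.
- **(F4) Alternation.** Let $E_k(\Psi)$ be the best uniform error on $[-1,1]$ in approximating a real continuous $\Psi$ by polynomials of degree at most $k$. Some signed measure $\xi$ of total variation 1, with at most $k+2$ atoms, annihilates those polynomials and has $\int\Psi\,d\xi=E_k(\Psi)$.
- **(F5) Two-constants theorem.** Suppose $F$ is analytic and bounded by $M$ on a fixed disc about 0 of radius greater than 1, and $|F|\le E\le M$ on $[-1,1]$. On any fixed smaller concentric disc, $|F|\le M^{1-\theta}E^\theta$ for a constant $\theta>0$.

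The first lemma assigns the jumps of a function to gates, without separation.

**Lemma 1.** *Let $\mathcal Q$ be regular and let $q_1,\dots,q_K\in\mathcal Q$ be distinct. Suppose functions $c_j$ and constants $\bar c_j$ satisfy $\sum_j\|c_j\|_{C^1(X)}\le1$ and $\sum_j\sup_X|c_j-\bar c_j|\le e_0$. Put $g=\sum_j\mathbf 1\{q_j>0\}c_j$. For every test function $\varphi$ and $0<\lambda<1$,*
$$\Big|\sum_j\varphi(q_j)\bar c_j\Big|\le C\big(e_0+K^2\lambda^\kappa+\|g\|_1/\lambda\big).$$

*Proof.* We may take $\varphi$ real. By (R1), compactness and a finite Lipschitz partition of unity, we may also assume the following, after permuting and reflecting coordinates. There is a box $I\times Y\subset X$ such that, for every $q$ in the support of $\varphi$ and every $x'\in Y$, the function $q(\cdot,x')$ is strictly increasing on $I$ and vanishes in the middle third of $I$. When $\varphi(q_i)\ne0$, call this zero $t_i(x')$.

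Call $x'$ *good* if $|q_j(t_i,x')|\ge\lambda\|q_i-q_j\|$ for all such $i$ and all $j$. Projection does not increase surface measure. By (R2), the other $x'$ therefore have measure at most $CK^2\lambda^\kappa$.

Fix a good $x'$. At each $t\in I$ where some $q_j(\cdot,x')$ changes sign, set $\psi(t)=\varphi(q_j)$. Whenever $\varphi(q_i)\neq0$,
$$|\varphi(q_i)-\varphi(q_j)|\le\|q_i-q_j\|\le|q_j(t_i,x')|/\lambda\le C|t_i-t|/\lambda .$$
So $\psi$ is well defined and extends to a $C/\lambda$-Lipschitz function on $I$ with $|\psi|\le1$.

Multiply $\psi$ by the cutoff $\big(1-3\operatorname{dist}(t,\{t_i\})/(\lambda|I|)\big)_+$. The product has the same values at all sign changes and is $C/\lambda$-Lipschitz. It vanishes at the ends of $I$, and its support has length at most $CK\lambda$.

The distributional derivative of $g(\cdot,x')$ consists of its jumps and a density bounded by 1. Integrating the product against this derivative gives
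$$\Big|\sum_i\varphi(q_i)c_i(t_i,x')\Big|\le CK\lambda+\frac C\lambda\int_I|g(t,x')|\,dt .$$
For the other $x'$, the left side is at most 1. Average over $Y$ and replace $c_i$ by $\bar c_i$. ∎

### A.2 Proof of Theorem 1 (Recovery)

**Setup.** Fix $A\ge1$. For a signed measure $\nu$ on $\mathcal Q\times\mathbb R^d$, define
$$f_\nu(x)=\int q(x)_+^pe^{\beta\cdot x}\,d\nu,\qquad S_R=\{z\in\mathbb C^d:\|\operatorname{Re}z\|_\infty\le A,\ \|\operatorname{Im}z\|_\infty\le R\}.$$

**Proposition 1 (Stability).** *Assume (I) or (II). There are constants $C_1,C_2$, which may depend on $A$, with the following property. Let $\nu$ have total variation at most $A$ and be carried by at most $K$ gates and by tastes in $[-A,A]^d$. Let $0<\rho\le1/2$ and $1\le R\le1/\rho$. Let $m\ge2$ be an integer such that either*

*(a) $(C_1R/m)^m\le\rho^{C_1}$, or*

*(b) $p$ is an integer and $\nu$ consists of at most $m/C_1$ atoms.*

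*If $\|f_\nu\|_1\le(\rho/(Km))^{C_2m}$, then for every test function $\varphi$ and every $z\in S_R$,*
$$\Big|\int\varphi(q)e^{\beta\cdot z}\,d\nu\Big|\le\rho .$$

Steps 1–3 prove the proposition for integer $p$, and Step 4 treats the remaining case. Steps 5–7 deduce the theorem.

Write $\nu=\sum_j\delta_{q_j}\otimes\nu_j$ with distinct $q_j$, and let $w_j$ be the total variation of $\nu_j$. Put $A_j(z)=\int e^{\beta\cdot z}d\nu_j$. For integer $p$, the function $\Phi_j=q_j^pA_j$ is entire and satisfies $|\Phi_j(z)|\le Cw_je^{C|z|}$. Cauchy's estimates give
$$|\partial^\gamma\Phi_j(y)|\le w_jC^{|\gamma|+1}\qquad(y\in X).\tag{1}$$

**Step 1: Derivatives between boundaries.** Partition $X$ into cubes of side $r$. Call a cube *clear* if no $q_j$ vanishes on it. Every other cube lies in some set $\{|q_j|\le Cr\}$. By (F1), those cubes have total volume at most $CKr^{1/D}$.

On a clear cube $J$, the function $f_\nu$ is a sum of some of the $\Phi_j$. By (1), its Taylor polynomial of degree $2m$ at any $y\in J$ has error at most $(Cr)^{2m+1}$ on $J$. Suppose that $\|f_\nu\|_1\le r^{2m+d+1}$. Applying (F2) to the Taylor polynomial gives, for $|\gamma|\le m$,
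$$|\partial^\gamma f_\nu(y)|\le(Cm^2/r)^{m+d}\,r^d(Cr)^{2m+1}\le(m^Cr)^m.\tag{2}$$

**Step 2: Assigning derivatives to gates.** Let $z$ lie in $S_R$ enlarged by the unit polydisc. Then $|\Phi_j(z)|\le Cw_jR^{Dp}$. We apply Lemma 1 with $\bar c_j=\Phi_j(z)$.

In case (a), take
$$c_j(y)=\sum_{|\gamma|\le m}\partial^\gamma\Phi_j(y)\frac{(z-y)^\gamma}{\gamma!}.$$
The gradient in $y$ telescopes to the terms with $|\gamma|=m$. Since $m>C_1R$, (1) bounds both $|\nabla c_j|$ and $|c_j-\bar c_j|$ by $w_j(CR/m)^m$. On a clear cube,
$$g(y)=\sum_{|\gamma|\le m}\partial^\gamma f_\nu(y)\frac{(z-y)^\gamma}{\gamma!},$$
so (2) gives $|g(y)|\le e^{CR}(m^Cr)^m$.

In case (b), take $c_j=\bar c_j$. On a clear cube, $g(y)=F(z)$, where $F$ is the entire function that agrees with $f_\nu$ near $y$. In each coordinate, $F$ is annihilated by an operator $\prod_{l<N}(\partial-b_l)$ with real $|b_l|\le A$. For large $C_1$ we have $N\le m/d$. On such functions, Newton's interpolation formula reads
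$$e^{\zeta\partial}=\sum_{k<N}d_k\prod_{l<k}(\partial-b_l),$$
where $d_k$ is the divided difference of $b\mapsto e^{\zeta b}$ at $b_0,\dots,b_k$. It satisfies $|d_k|\le|\zeta|^ke^{A|\operatorname{Re}\zeta|}/k!$. Using the formula in every coordinate, together with (2), gives $|g(y)|\le(CR)^m(m^Cr)^m$.

In both cases, therefore,
$$\|g\|_1\le CR^{Dp}Kr^{1/D}+(Rm^Cr)^m.$$
Lemma 1, rescaled by $CR^{Dp}$, yields
$$\Big|\sum_j\varphi(q_j)\Phi_j(z)\Big|\le C\big(e_0+R^{Dp}K^2\lambda^\kappa+\|g\|_1/\lambda\big),$$
where $e_0=(CR/m)^m$ in case (a) and $e_0=0$ in case (b).

Let $\rho_1$ be any fixed power of $\rho$. Choose $\lambda$, and then $r$, as sufficiently high fixed powers of $\rho/(Km)$, rounding so that $2/r$ is an integer. For large $C_1$ and $C_2$, the hypothesis of Step 1 holds and
$$\Big|\int\varphi(q)\,q(z)^pe^{\beta\cdot z}\,d\nu\Big|\le\rho_1.\tag{3}$$

**Step 3: Dividing out the gate.** Use a partition of unity at scale $s$ to write $\varphi=\sum_l\varphi_l$. There are at most $Cs^{-C}$ terms, with $\sum_l|\varphi_l|\le1$. Each $\varphi_l$ is $C/s$-Lipschitz and is supported within distance $s$ of some $q^{(l)}\in\mathcal Q$.

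Put $F_l(z)=\int\varphi_l(q)e^{\beta\cdot z}d\nu$. By (3), with suprema over the enlarged set,
$$\sum_l\sup\big|(q^{(l)})^pF_l\big|\le Cs^{-C}\rho_1+CsR^{Dp}.$$
For $z\in S_R$, the polynomial $q^{(l)}(z+\cdot)^p$ has a coefficient of modulus at least $cR^{-Dp}$. Also, $\log|F_l(z)|$ is at most the mean of $\log|F_l|$ over the unit torus about $z$. Hence (F3) gives
$$\sum_l\sup_{S_R}|F_l|\le CR^{2Dp}(s^{-C}\rho_1+s).$$

Now let $\zeta:\mathcal Q\to S_R$ be any $1/\rho$-Lipschitz map. Replacing $\zeta(q)$ by $\zeta(q^{(l)})$ on each piece costs at most $Cs/\rho$ in total. Taking $s$, and then $\rho_1$, to be high fixed powers of $\rho$ gives
$$\Big|\int\varphi(q)e^{\beta\cdot\zeta(q)}\,d\nu\Big|\le\rho.\tag{4}$$
A constant map $\zeta$ gives the proposition for integer $p$.

**Step 4: Non-integer exponents.** Assume (II) with $p\notin\mathbb Z$. Put $\bar p=\lceil p\rceil$ and $\theta=\bar p-p$. The fractional integral
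$$\mathcal If(x)=\frac1{\Gamma(\theta)}\int_{-1}^{x_1}(x_1-t)^{\theta-1}f(t,x_2,\dots,x_d)\,dt$$
is bounded on $L^1(X)$.

Let $x_j^v=x-(1-v)q_j(x)e_1$, so that $q_j(x_j^v)=vq_j(x)$. Every gate is negative at $x_1=-1$. A change of variables therefore gives $\mathcal I[(q_j)_+^pA_j]=(q_j)_+^{\bar p}\tilde A_j$, where
$$\tilde A_j(x)=\frac1{\Gamma(\theta)}\int_0^1(1-v)^{\theta-1}v^pA_j(x_j^v)\,dv .$$
Since $x_j^v$ is affine in $x$, the function $\tilde A_j$ is a mixture of exponentials with bounded tastes and total variation at most $Cw_j$. Thus $\mathcal If_\nu$ has the form treated in Steps 1–3, with exponent $\bar p$ and the same gates.

To invert $\mathcal I$, differentiate once and integrate to order $1-\theta$. This gives
$$A_j(z)=\frac1{\Gamma(1-\theta)}\int_0^1(1-v)^{-\theta}v^{\bar p-1}\big[\bar p\,\tilde A_j(z_j^v)+v\,q_j(z)\,\partial_1\tilde A_j(z_j^v)\big]\,dv .$$
The identity holds at real points where $q_j>0$, and hence everywhere because both sides are entire.

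Write $\partial_1\tilde A_j$ as a Cauchy integral over a unit circle. For $z\in S_R$, all evaluation points have bounded real part and imaginary part $O(R)$. These points, and the factor $q_j(z)$, are $O(R)$-Lipschitz in $q_j$, and $|q_j(z)|=O(R)$. Multiply the identity by $\varphi(q_j)$ and sum over $j$. Then apply (4) to $\mathcal If_\nu$, with a larger $A$, with $CR$ in place of $R$, and with a high fixed power of $\rho$ in place of $\rho$. After enlarging $C_1$ and $C_2$, this proves Proposition 1.

**Step 5: The three targets.** Let $G,G'$ be populations that together use at most $K$ gates. Since $c\le Z\le C$, the measure $d\nu=d(G-G')/Z$ has bounded variation, and $f_\nu=P_G-P_{G'}$. Moreover,
$$\int\varphi(q)e^{\beta\cdot z}\,d(G-G')=\int_X\int\varphi(q)\,q(x)_+^p\,e^{\beta\cdot(x+z)}\,d\nu\,dx .$$
Replace $t_+^p$ by its linear interpolant on $[0,s]$. The resulting function is $C/s$-Lipschitz on the relevant range. By (F1), the replacement changes the integral by at most $Cs^{1/D}$. Under its hypotheses, Proposition 1 then gives
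$$\Big|\int\varphi(q)e^{\beta\cdot z}\,d(G-G')\Big|\le C(\rho/s+s^{1/D})\le\varepsilon^{d+2}\tag{5}$$
for $\|\operatorname{Re}z\|_\infty\le1$ and $\|\operatorname{Im}z\|_\infty\le R$. Here $s$ and $\rho$ are suitable fixed powers of $\varepsilon$.

*Gate shares.* Take $z=0$ and $R=1$ in (5), and use Kantorovich duality. Condition (a) holds with $m=O(m_1)$.

*Demand.* The function $b/\sinh b$ is the characteristic function of the logistic density $\frac\pi4\operatorname{sech}^2(\pi\omega/2)$. If $\omega\in\mathbb R^d$ has independent coordinates with this density, then
$$P_G^{\rm full}(x)=2^{-d}\,\mathbb E_\omega\int e^{\beta\cdot(x+i\omega)}\,dG .$$
By (5), the two demands differ uniformly by at most $C(\varepsilon^{d+2}+e^{-\pi R})$. Take $R=\log(1/\varepsilon)$. Condition (a) holds with $m=O(m_2)$.

*Whole population.* Let $F$ be 1-Lipschitz on $\mathcal Q\times B$. Subtract a constant, extend $F$ to $\mathcal Q\times\mathbb R^d$, and multiply by a fixed cutoff in $\beta$ that equals 1 on $B$. Convolve in $\beta$ with a Schwartz kernel of integral 1, scaled to have spectrum in $[-R,R]^d$. This changes $F$ by at most $C/R$ and produces
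$$\int_{[-R,R]^d}\varphi_\omega(q)e^{i\omega\cdot\beta}\,d\omega,$$
where each $\varphi_\omega/C$ is a test function. Hence $W_1(G,G')\le C/R+CR^d\varepsilon^{d+2}$. Take $R$ to be a large constant times $1/\varepsilon$. Condition (a) holds with $m=O(m_3)$.

For each target we have shown that
$$\|P_G-P_{G'}\|_1\le(\varepsilon/K)^{Cm_i}\quad\Longrightarrow\quad\text{the loss between the targets is at most }\varepsilon.\tag{6}$$
If $p$ is an integer and both populations have at most $H$ classes, condition (b) allows $m=O(H)$. Then (6) holds with $\min\{H,m_i\}$ in place of $m_i$.

**Step 6: Estimation.** The interpolation argument of Step 5 shows that every $P_G$ is within $Cs^c$ in $L^1$ of its averages over cubes of side $s$. The empirical histogram adds an expected error of at most $C(ns^d)^{-1/2}$. So $\eta^{-C}$ events estimate $P_G$ within $\eta$ with probability at least $2/3$, uniformly in $H$.

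Choose a population with at most $H$ classes whose distance from the histogram is within $\eta$ of the smallest possible. Its density is within $3\eta$ of $P_G$. Applying (6) with $K=2H$ proves both sample bounds.

**Step 7: Computation under (II).** Let $\mathcal I$ be the identity if $p$ is an integer. We have
$$\mathcal IP_G=\sum_h(q_h)_+^{\bar p}\tilde A_h,$$
where $\tilde A_h\ge c\pi_h$ and the derivatives of $\tilde A_h$ of any fixed order are $O(\pi_h)$. On a line in direction $e_1$, this function equals $\sum_ha_h(t-t_h)_+^{\bar p}$, with $a_h\ge c\pi_h$, plus a function whose weak derivative of order $\bar p+1$ is bounded.

Average $\mathcal IP_G$ over each cube in a column of cubes of side $s$. Take differences of order $\bar p+1$ along the column and divide by $s^{\bar p}$. Such differences turn a truncated power into a multiple of a B-spline, which is nonnegative and whose integer translates sum to 1. The result at cube $l$ is therefore $\sum_hv_{lh}+O(s)$, where:

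- $v_{lh}\ge0$ and $\sum_lv_{lh}\ge c\pi_h$;
- $v_{lh}=0$ unless boundary $h$ passes within $Cs$ of cube $l$.

A density estimate with $L^1$ error $s^{d+\bar p+1}$ gives all these numbers within $O(s)$. Flag the cubes where the estimate exceeds a large constant times $s$. At most $CH$ cubes per column are flagged. Every class with $\pi_h\ge C's$ has a flagged cube within $Cs$ of its boundary.

Do this for $d$ columns over fixed affinely independent points of $[-1,1]^{d-1}$. Interpolate one flagged height from each column and project onto $\mathcal Q$. This gives at most $(CH)^d$ candidate gates. They approximate every class within $Cs$, apart from classes of total weight at most $CHs$.

Pair the candidates with a taste grid of mesh $s$. Fit the mixture weights by minimizing the $\ell_1$ error of the cube probabilities, which is a linear program. For threshold gates, the class densities have bounded variation and are Lipschitz in their parameters in $L^1$. The output $\hat G$ therefore satisfies $\|P_{\hat G}-P_G\|_1\le CHs$.

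Apply (6) with $K=(CH)^d+H$ and $s=(\varepsilon/H)^{C'm_i}$. The sample size and all computations, including numerical integration, are polynomial in $1/s$. ∎

### A.3 Proof of Theorem 2 (Attention Can Hide Taste)

**Setup.** We use only gates $x_1-\tau$ with $0\le\tau\le1/2$ and tastes $be_1$ with $|b|\le1$. The other coordinates are then uniform and uninformative, so we may take $d=1$. A class has density $f_{\tau,b}/Z(\tau,b)$, where we now write
$$f_{\tau,b}(t)=(t-\tau)_+^pe^{b(t-\tau)},\qquad Z(\tau,b)=\int_0^{1-\tau}s^pe^{bs}\,ds .$$

Each loss is at least $c|\int F\,d(G-G')|$ for the following *witnesses* $F$:

- for gate shares, a bounded $C$-Lipschitz function of $\tau$;
- for demand, $L(b)=1/(1+e^{-b})$, the probability of $\{t>0\}$ under full consideration;
- for the whole population, a bounded $C$-Lipschitz function of $(\tau,b)$.

**Step 1: Reduction to a signed measure.** Suppose that $\nu$ consists of at most $H-1$ atoms and has total variation at most $C$. Suppose also that, for some witness $F$ and a large constant $C'$,
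$$\sup_{|t|\le1}\Big|\int f_{\tau,b}(t)\,d\nu\Big|\le\eta\le\varepsilon,\qquad\Big|\int FZ\,d\nu\Big|\ge C'\varepsilon.\tag{7}$$
We claim that $n_i\ge c/\eta$.

Fix a small constant $c_0$. Complete $c_0Z\nu_+$ and $c_0Z\nu_-$ to probability measures $G$ and $G'$ by adding mass at one common atom. The two added masses differ by $O(\eta)$. Thus $\|P_G-P_{G'}\|_1\le C\eta$, while the targets are more than $2\varepsilon$ apart. A successful estimator distinguishes the two populations, which requires $Cn\eta\ge1/3$.

**Step 2: Taste profiles.** A *$k$-profile* is a signed measure $\xi$ on $[-1,1]$ of total variation 1, with at most $k+2$ atoms, that annihilates polynomials of degree at most $k$. We always take $k$ larger than a suitable constant. Put
$$A(s)=\int e^{bs}\,d\xi,\qquad u(s)=s_+^pA(s).$$

One example, for $(k+1)h\le1$, is
$$\xi_h=2^{-k-1}\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}j\delta_{jh},\qquad A(s)=\Big(\frac{e^{hs}-1}2\Big)^{k+1}.$$
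For $h=1/(k+1)$, it satisfies
$$u\ge0,\qquad\int_0^{1/2}u\ge k^{-Ck}.\tag{8}$$
Let $\zeta_h$ be a 1-Lipschitz function bounded by $h/2$ that equals $\pm h/2$ at the atoms of $\xi_h$, according to their signs.

Further profiles come from (F4) and the next lemma.

**Lemma 2.** *Suppose $V(b)=(b^2+\pi^2)^2\Psi'(b)$ extends analytically to $|b|\le4$, with $|V|\le C$ and $|V(i\pi)|\ge c$. Then $E_k(\Psi)\ge e^{-C'k}$ for all $k\ge1$.*

*Proof.* Normalize $\Psi(0)=0$, so that $\Psi$ is analytic and bounded on $|b|\le2$. Let $P$ be its best approximant, with error $E$. Bernstein's growth inequality gives $|P|\le C^k$ on $|b|\le5$. By (F5) and Cauchy's estimate, $|\Psi'-P'|\le C^kE^\theta$ on $[-1,1]$.

Apply (F5) again, to $V-(b^2+\pi^2)^2P'$ on $|b|\le4$. Evaluating at $i\pi$ gives $c\le C^kE^{\theta'}$. ∎

**Step 3: An invisible perturbation.** Given a $k$-profile $\xi$, define
$$\chi(b)=\xi([-1,b]),\qquad\xi^\sharp=p\,\chi(b)\,db-b\,\xi(db).$$
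The measure $\xi^\sharp$ has total variation at most $2p+1$. Integration by parts gives $\int e^{bs}d\xi^\sharp=-pA(s)/s-A'(s)$. Consequently
$$s_+^p\int e^{bs}\,d\xi^\sharp=-u'(s).$$

For $0<a\le1/2$, set
$$\nu_\infty=(\delta_0-\delta_a)\otimes\xi+\mathbf 1_{[0,a]}(\tau)\,d\tau\otimes\xi^\sharp .$$
This measure has no effect on the counts:
$$\int f_{\tau,b}(t)\,d\nu_\infty=u(t)-u(t-a)-\int_0^au'(t-\tau)\,d\tau=0.\tag{9}$$

**Step 4: Discretization.** Assume $H\ge m_i^8$, $k\le m_i$ and $a\ge\varepsilon$. Divide $[0,a]$ into $K=\lceil H^{1/4}\rceil$ equal intervals. On each, replace $d\tau$ by the $k$-point Gauss rule. This rule has positive weights and is exact below degree $2k$.

The vanishing moments of $\xi$ give
$$u'(s)=\sum_{j>k}\frac{\mu_j(p+j)}{j!}\,s_+^{p+j-1},\qquad|\mu_j|\le1 .$$
Every exponent is at least $k$. So $u'$ has a $k$th weak derivative bounded by $e(1+p)^{k+1}$ on $s\le1$, including across $s=0$. By Taylor's theorem, the quadrature changes (9) by at most $(Ca/K)^k$. It changes $\int LZ\,d\nu_\infty$ by at most the same amount, because $Z$ is analytic and bounded for $|\tau|\le3/4$.

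Next replace each of $\chi_+\,db$ and $\chi_-\,db$ by its Gauss rule with $M=\lceil k\log_2(K/a)\rceil$ nodes. For integrands that are analytic and bounded on $|b|\le2$, this adds an error of at most $C2^{-M}$.

The resulting measure $\nu$ has bounded variation and satisfies
$$\sup_{|t|\le1}\Big|\int f_{\tau,b}(t)\,d\nu\Big|\le\eta:=(Ca/K)^k .$$
It has at most $CKk^2\log(K/a)$ atoms. Since $k^2\le H^{1/4}$ and $\log(1/\varepsilon)\le m_i^2\le H^{1/4}$, this number is at most $CH^{3/4}\le H-1$ for small $\varepsilon$.

**Step 5: The targets differ.**

*Gate shares.* Take $\xi=\xi_{1/(k+1)}$ and $F=\tau$. We have
$$\int Z(a,b)\,d\xi=\int_0^{1-a}u,\qquad\int Z(\tau,b)\,d\xi^\sharp=-u(1-\tau)\le0 .$$
The quadrature weights in $\tau$ are positive, so (8) gives $\int FZ\,d\nu\le-ak^{-Ck}+C\eta$. Choose $a=\sqrt\varepsilon$ and $k=\lfloor cm_1\rfloor$, with $c$ small enough that $k^{-Ck}\ge\varepsilon^{1/4}$. Then (7) holds.

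*Demand.* For smooth $\Phi$, integration by parts gives
$$\int\Phi\,d\nu_\infty=\int_0^a\!\!\int\chi\,\mathcal D\Phi\,db\,d\tau,\qquad\mathcal D\Phi=\partial_b(\partial_\tau\Phi+b\Phi)+p\Phi .$$
Let $Y=\partial_\tau Z+bZ$. Then $Y=-1$ if $p=0$, and otherwise
$$Y(\tau,b)=-p\int_0^{1-\tau}s^{p-1}e^{bs}\,ds .$$
It follows that $\mathcal DZ=0$ and $\mathcal D(LZ)=L'Y$. Therefore
$$\int LZ\,d\nu_\infty=-a\int\Psi\,d\xi,\qquad\text{where }\Psi'(b)=L'(b)\,\frac1a\int_0^aY(\tau,b)\,d\tau .$$

The only poles of $L'$ in $|b|\le4$ are double poles at $\pm i\pi$. For $p>0$ we have $\operatorname{Im}Y(\tau,i\pi)\le-c$, and for $p=0$ we have $Y=-1$. So Lemma 2 applies uniformly in $a$. By (F4), some $k$-profile gives $|\int LZ\,d\nu|\ge ae^{-Ck}-C\eta$. Choose $a=\sqrt\varepsilon$ and $k=\lfloor cm_2\rfloor$ with $c$ small. Then (7) holds.

*Whole population.* Take $h=1/(k+1)$, $\xi=\xi_h$ and $F=(a-\tau)_+\zeta_h(b)$. The atoms at $\tau=0$ contribute at least $cah$ to $\int FZ\,d\nu$, and those at $\tau=a$ contribute zero. The remaining atoms have total variation at most $Ca$, so they contribute at most $Ca^2h$ in absolute value. Choose $a$ to be a small constant, and then $k=\lfloor c/\varepsilon\rfloor$ with $c$ small. Then (7) holds.

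In each case, Step 1 gives
$$n_i\ge c\,(K/(Ca))^k\ge(H/\varepsilon)^{c'm_i}.$$
For $i=3$, the last inequality uses $H\ge\varepsilon^{-8}$. This proves (a).

**Step 6: Few classes.** Let $p$ be an integer. By (a), we may assume $H_0\le H<m_i^8$. Then $H/\varepsilon\le\varepsilon^{-9}$, so it suffices to prove $n_i\ge\varepsilon^{-c'k}$ for $k=\lfloor c\min\{H,m_i\}\rfloor$. We take $c$ small, and then choose $H_0$ and $\varepsilon_0$ so that $k$ exceeds a large constant.

For $i=1,2$, put $a=\varepsilon^{1/(2p+2)}$ and
$$\nu=\sum_{j=0}^{p+1}(-1)^j\binom{p+1}j\,\delta_{ja}\otimes e^{jab}\xi(db).$$
This measure has at most $(p+2)(k+2)\le H-1$ atoms. Let $N_p$ be the cardinal B-spline, that is, the density of a sum of $p+1$ independent uniforms on $[0,1]$. Then
$$\int f_{\tau,b}(t)\,d\nu=p!\,a^pN_p(t/a)A(t).$$
Since $|A(t)|\le C|t|^{k+1}$, this is bounded by $\eta=(Ca)^k\le\varepsilon$.

For gate shares, take $\xi=\xi_{1/(k+1)}$ and $F=(a-\tau)_+$. By (8), $\int FZ\,d\nu\ge ak^{-Ck}\ge\varepsilon^{3/4}$.

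For demand,
$$\int LZ\,d\nu=p!\,a^{p+1}\int L(b)\Big(\frac{e^{ab}-1}{ab}\Big)^{p+1}d\xi .$$
Lemma 2 applies to this integrand. By (F4), some profile makes the integral at least $\sqrt\varepsilon\,e^{-Ck}\ge\varepsilon^{3/4}$.

For $i=3$, take $\nu=\delta_0\otimes\xi_h$ and $F=\zeta_h$, with $h$ a large constant times $\varepsilon$. Then $\int FZ\,d\nu\ge ch$, and we may take $\eta=(Ch)^k$.

In all three cases, (7) holds with $\eta\le\varepsilon^{c'k}$. Step 1 proves (b). ∎

### A.4 Remarks on Gate Families and Finite Menus

**Threshold gates are regular.** Condition (R1) is immediate. On $\{q=0\}$ we have $q'=q'-q$, which is an affine function of $(x_2,\dots,x_d)$ with supremum at least $c\|q-q'\|$. So (F1) gives (R2). When $d=1$ this function is constant, and (R2) holds directly.

**Ellipsoids are regular.** Let $d\ge2$ and $q(x)=1-(x-x_0)^\top S(x-x_0)$. Let $(x_0,S)$ range over a compact set with $S$ positive definite and $\{q\ge0\}\subset X$. Condition (R1) is clear.

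The quadratics that vanish on $\{q=0\}$ are the multiples of $q$. Hence
$$\sup_{\{q=0\}}|q'|\ge c\min_{s\in\mathbb R}\|q'-sq\|.$$
For $s\ge0$, comparing maxima on $X$ gives $|1-s|\le C\|q'-sq\|$. For $s<0$, comparing Hessians gives $\|q'-sq\|\ge c$. In both cases $\|q'-sq\|\ge c\|q-q'\|$. Applying (F1) in finitely many stereographic charts gives (R2).

**Finite menus.** Under (I), the sample bounds of Theorem 1 also hold when the options form a uniform grid with $\lceil(H/\varepsilon)^C\rceil$ points per side, for a large constant $C$.

Indeed, the mesh is then below $r/(Cm^2)$. Markov's inequality bounds the Taylor polynomial in Step 1 of Appendix A.2 by twice its maximum on the grid. So (2) follows from smallness of $f_\nu$ at the grid points, and Steps 2 and 3 are unchanged. In Step 5, integrals become grid averages, with errors bounded by a power of the mesh. Empirical frequencies replace the histogram.

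## B Limitations

The bounds match up to constants in the exponent, and those constants depend on the dimension. The entmax exponent is known and common to all classes. Options are spread uniformly over a full-dimensional cube. Gates are polynomial, so tanh scores and general ReLU scores are not covered.

The lower bounds and the running-time guarantee are proved only for threshold gates. For non-integer $p$, curved gates and the sharp exponent when $H<m_i^8$ remain open. Finally, the lower bounds are worst-case statements and do not show that any particular fitted population is wrong.
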